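# On the Number of Individuals Needed to Generically Detect Every Hybridization in a Level-1 Network with an Outgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Quartet concordance factors cannot detect a hybridization whose cycle has two nodes. We ask how far the subsets in a pseudolikelihood must be enlarged before every hybridization becomes visible. We consider binary level-1 networks with a known outgroup and positive, finite branch lengths, under the multispecies coalescent with independent inheritance. No fixed subset size suffices, but the required size grows only logarithmically. Suppose that at most $c$ 2-cycles occur in a row, with $c$ large. Then $5.3\ln c$ individuals per species, examined two species at a time with the outgroup, make every hybridization generically detectable and all numerical parameters generically finitely identifiable. With $1.09\ln c$ individuals both properties fail for some such networks, even given the full distribution of gene tree topologies. Larger cycles need much less. At every parameter value, four individuals per species determine the rooted topology up to 2-cycles and all parameters on cycles with three or more nodes.

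## 1 Introduction

**Background.** The method SNaQ [10] fits a species network to the frequencies of gene tree topologies on four individuals, called quartet concordance factors (CFs). Solís-Lemus, Coen and Ané [11] examined which hybridizations of a level-1 network these data detect, and which numerical parameters they determine up to finitely many choices. They found that 2-cycles are undetectable and that the parameters of 3-cycles are not finitely identifiable.

A 2-cycle describes a population that splits and later rejoins, a history recently proposed for the ancestors of modern humans [7]. Any larger cycle also becomes a 2-cycle when the species along its sides are extinct or unsampled. One branch of a phylogeny may therefore conceal a long sequence of 2-cycles.

A pseudolikelihood can be built from subsets of any size. This suggests a quantitative question: *how large must the subsets be for all hybridizations to be detectable and all parameters to be finitely identifiable?*

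**Main findings.** For binary level-1 networks with an outgroup, generic parameters and several individuals per species, the answer is $\Theta(\log c)$, where $c$ bounds the number of consecutive 2-cycles (Theorems 2–4). In the worst case over networks with $h$ hybridizations it is $\Theta(\log h)$. The number of species plays no role, and the full likelihood of gene tree topologies can save only a constant factor in individuals.

Thus $k$ lineages resolve exponentially many hybridizations in $k$. Summaries such as lineage counts or frequency spectra have only polynomially many coordinates, so the proof must use the shapes of gene trees. It rests on a limit of short branches, in which each 2-cycle contributes one rank-one term to a matrix indexed by pairs of tree shapes.

With an outgroup and four individuals per species, we also determine every cycle with three or more nodes, together with its parameters, without any genericity assumption (Theorem 1). For this sampling scheme, that confirms the suspicion in [11] that data richer than quartets can estimate 3-cycles.

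**Comparison to earlier work.** Baños [3] and Allman et al. [2] developed the quartet theory of level-1 networks, and [1] extends it to some networks of higher level. In that theory 2-cycles remain invisible, and the hybrid node of a 3-cycle is ambiguous on a parameter set of positive measure [2].

The closest work is that of Cummings et al. [8]. They give an algorithm for CFs of any order and classify the quintet CF varieties of five-taxon level-1 networks without 2-cycles. They announce an extension of those results to 2-cycles. Our Theorem 4 shows that neither quintets nor any other fixed order can detect all 2-cycles, and Theorem 2 gives an order that can. That extra individuals can separate otherwise indistinguishable networks was observed in [13, 14].

## 2 Topology identifiability: detectability of all hybridizations

Let $\mathcal N$ be a rooted binary level-1 network on a set $X$ of at least two species. The Supplementary Material recalls the standard definitions and the coalescent model. We make two assumptions throughout.

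- **(A1)** Every branch length lies in $(0,\infty)$ and every inheritance probability lies in $(0,1)$.
- **(A2)** $\mathcal N$ hangs by a cut edge from a larger network, which contains a known outgroup species $o\notin X$. The rest of the larger network, called the *surroundings*, is unknown and may have any level.

**Definition 1 (Data).** Sample $k$ individuals from each species in $X$ and one from $o$. For each pair $a,b\in X$, take the distribution of the unrooted gene tree topology on the $2k+1$ individuals from $a$, $b$ and $o$. We write $CF_k$ for this collection of distributions. Two networks with numerical parameters *match* if they have the same $CF_k$ for some choice of surroundings for each.

The associated pseudolikelihood is the product, over pairs of species, of the multinomial likelihoods. By Gibbs' inequality, its expected logarithm is maximized exactly by the networks that reproduce the true $CF_k$.

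**Definition 2 (Runs and skeleton).** A *run* is a maximal chain of cut edges and 2-cycles that alternate and are joined end to end. It begins and ends with a cut edge, and may be a single edge. The *skeleton* of $\mathcal N$ is the rooted topology obtained by replacing each run with one edge.

**Definition 3 (Generic detectability).** A hybridization is *generically detectable* if the following holds for all parameters of $\mathcal N$ outside a set of measure zero. No network obtained by deleting one of its two hybrid edges matches $\mathcal N$, however the parameters of the smaller network are chosen.

This is a stronger form of the definition in [11], which measures the exceptional set in the joint parameter space of the two networks.

> **Theorem 1.** Assume A1–A2 and $k\ge4$. Two level-1 networks that match have the same skeleton. They also have the same inheritance probability and the same branch lengths on every cycle with at least three nodes.

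The proof is in Section 5.2. The theorem covers gene flow between sister species, including its direction. To treat 2-cycles, define for $c\ge1$

$$
n(c)=\min\{n\ge3:\ 1.46^{\,n}\ge n(n+c)\},\qquad k(c)=2n(c)+3 .
$$

Since $2/\ln 1.46<5.29$, we have $k(c)\le5.3\ln c$ for all large $c$.

> **Theorem 2.** Assume A1–A2. Let every run of the level-1 network $\mathcal N$ contain at most $c$ 2-cycles, and let $k\ge k(c)$. For all parameters of $\mathcal N$ outside a set of measure zero, every level-1 network that matches $\mathcal N$ has the same skeleton and at least as many 2-cycles in each run. Consequently:
>
> - every hybridization of $\mathcal N$ is generically detectable;
> - for those parameters, a matching level-1 network with no more hybridizations than $\mathcal N$ has the same rooted topology as $\mathcal N$.

The proof is in Section 5.3. The competing network need not have generic parameters.

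## 3 Finite identifiability of numerical parameters

**Definition 4.** The parameters of $\mathcal N$ are *generically finitely identifiable* if each parameter vector outside a set of measure zero is matched by only finitely many parameter vectors on the same topology.

> **Theorem 3.** Assume A1–A2. Let every run of the level-1 network $\mathcal N$ contain at most $c$ 2-cycles, and let $k\ge k(c)$. Then the branch lengths and inheritance probabilities of $\mathcal N$ are generically finitely identifiable. Those that do not belong to a run containing a 2-cycle are uniquely determined at every parameter value.

This is proved together with Theorem 2.

### 3.1 Small-sample cases

Let $f(m)$ be the number of unlabeled rooted binary forests with between $1$ and $m$ leaves.

> **Theorem 4.** Assume A1 and $m\ge2$, and let $\mathcal N$ have a run with at least $f(m)$ 2-cycles. Take as data the gene tree topology distributions of any collection of samples, each having at most $m$ individuals below this run.
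>
> - Almost every parameter vector gives the same data as infinitely many others.
> - On a nonempty open set of parameters, the data are reproduced exactly by the network with one 2-cycle fewer in this run.
>
> Moreover, $f(m)=O(2.484^m)$.

The proof is in Section 5.4. The theorem applies to any pseudolikelihood built from subsets of size $m$. If the run ends at a leaf, it also applies to whole gene trees with $m$ individuals per species. Since $1.09\ln2.484<1$, we obtain the following.

> **Corollary.** Under A1–A2, consider all level-1 networks whose runs contain at most $c$ 2-cycles. Let $k^*(c)$ be the least number of individuals per species that makes all their hybridizations generically detectable. For all large $c$,
> $$1.09\ln c\le k^*(c)\le5.3\ln c .$$
> This holds whether the data are $CF_k$ or the full distribution of gene tree topologies. The same bounds hold for generic finite identifiability of the parameters.

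## 4 Discussion

**Main findings.** Given an outgroup, the two kinds of small cycles behave differently. The difficulty with 3-cycles disappears at a fixed sample size. The difficulty with 2-cycles persists at every fixed sample size, but the number of consecutive 2-cycles that can be generically resolved grows exponentially with that size.

**Limitations and future work.** Inside runs with 2-cycles we prove finite identifiability only. Generic uniqueness at logarithmic sample size, up to exchanging parallel edges, remains open. We also do not exclude that a network with *more* 2-cycles and special parameters matches the true one.

The constants are not optimized. For instance $k(1)=33$, which we expect to be far above the true value. Our results concern exact distributions and give no bound on the number of loci. It would be interesting to know whether $k^*(c)/\ln c$ converges, and whether a logarithmic bound holds beyond level 1.

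**Comparison to related methods.** Bhaskar and Song [4] bound the sample size needed to identify a piecewise population size history from the frequency spectrum. There the sample size is linear in the number of pieces.

The forest probabilities used below also appear in the recursion of [8]. Their short-branch limit is a binary-tree version of Butcher's series for numerical integrators [5], and the matrix in Lemma 3 is an analogue of the expression that characterizes symplectic Butcher series [6]. Lemma 2 is a form of the classical duality between the coalescent and the Wright–Fisher diffusion. We prove the versions that we need.

## 5 Proofs

### 5.1 Forest kernels

In this section trees are rooted and binary. We write $\bullet$ for the one-leaf tree and $(S,T)$ for the tree whose root has subtrees $S$ and $T$. A forest $F$ has $|F|$ leaves and $r(F)$ internal nodes, and is *trivial* if $r(F)=0$.

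Write $F'\preceq F$ if the two forests have the same leaves and every component of $F'$ is a clade of $F$. Then $F/F'$ is obtained from $F$ by shrinking each component of $F'$ to a leaf.

A *kernel* is a real function on leaf-labeled forests with at most $k$ leaves that depends only on their shape. Kernels form a finite-dimensional associative algebra under

$$
(KL)(F)=\sum_{F'\preceq F}K(F')\,L(F/F').
$$

The identity is the indicator of the trivial forests. A kernel that is nonzero on every trivial forest is invertible, as one sees by solving for the inverse by induction on $|F|$.

Consider a part of a network that lineages enter at one node and leave at one node. Its kernel gives the probability that $|F|$ entering lineages leave as the forest $F$. By the Markov property, stacking two such parts multiplies their kernels, with the lower part on the left.

Let $\mu$ be the indicator of $r(F)=1$. Let $\Lambda$ equal $\binom j2$ on the trivial forest with $j$ leaves and $0$ on nontrivial forests. An edge of length $t$ has kernel $E(t)=\exp(t(\mu-\Lambda))$, whose entries are polynomials in $e^{-t}$ [12]. A 2-cycle with edge lengths $s,t$ and inheritance probabilities $\gamma,1-\gamma$ has kernel

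$$
B(\gamma,s,t)(F)=\sum_{F=F_1\sqcup F_2}\gamma^{|F_1|}(1-\gamma)^{|F_2|}\,E(s)(F_1)\,E(t)(F_2). \tag{1}
$$

The sum is over assignments of the components of $F$ to the two edges, and $E(s)(\emptyset)=1$. A run with $c$ 2-cycles has $4c+1$ parameters and kernel

$$
\Phi_c=E(u_1)B(\gamma_1,s_1,t_1)\cdots E(u_c)B(\gamma_c,s_c,t_c)\,E(u_{c+1}). \tag{2}
$$

After replacing each length $t$ by $e^{-t}$, the map $\Phi_c$ is polynomial.

Now restrict $\mathcal N$ to two species $a,b$, suppressing nodes with one parent and one child. Since $\mathcal N$ is level-1, their ancestries first meet in one of two kinds of *junction*.

- In a *split*, a run above $a$ and a run above $b$ end at the same node. We call this node both $v(a,b)$ and $v(b,a)$.
- In a *triangle*, the run above one species, say $a$, ends at the hybrid node $v(a,b)$ of a 3-cycle. The run above $b$ ends at the side node $v(b,a)$ of that cycle. We then call $a$ the *hybrid of the pair*.

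Let $K_{ab}$ be the kernel from $a$ up to $v(a,b)$.

### 5.2 Proof of Theorem 1: the skeleton and its cycles

By Lemma 1 (Section 5.5), $CF_k$ determines the junction of every pair, its parameters, and all kernels $K_{ab}$. We show by induction on $|X|$ that these determine the skeleton, the parameters on its cycles, **and the kernel of every run**.

Fix $a$. The nodes $v(a,b)$ lie on every path from the root to $a$, so they are linearly ordered. The value of $K_{ab}$ on the trivial two-leaf forest strictly decreases as $v(a,b)$ moves up. Hence this order is known. Call $b$ *remote from* $a$ if $v(a,b)$ is highest.

The root either lies on no cycle or lies on a cycle with at least three nodes. Deleting the root in the first case, or that cycle in the second, partitions $X$ into blocks. Let $v(a)$ be the deleted node from which the block of $a$ hangs. Then $v(a,b)$ is strictly below $v(a)$ exactly when $a$ and $b$ share a block.

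Let $X_0$ be the set of species $a$ that are the hybrid of a pair $\{a,b\}$ with $b$ remote from $a$. In the first case $X_0$ is empty. In the second it is the block below the hybrid node of the root cycle. So we can tell the cases apart.

In the first case, the species remote from $a$ form the other block, and $v(a,b)=v(a)$ for each of them.

In the second case, fix $a\in X_0$. For $b\notin X_0$ we have $v(a,b)=v(a)$ and $v(b,a)=v(b)$. Two species $b,b'\notin X_0$ share a block exactly when $v(b,b')$ is strictly below $v(b,a)$. They hang from opposite sides of the cycle exactly when $v(b,b')$ is strictly above $v(b,a)$ and $v(b',b)$ is strictly above $v(b',a)$. The triangle of $\{a,b\}$ gives:

- the inheritance probability of the side containing $v(b)$;
- the distances along that side from $v(b)$ to the hybrid node and to the root;
- the total length of the other side.

These determine the order of the blocks on each side and all parameters of the cycle.

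In both cases we know the kernel $K$ from any species $b$ up to $v(b)$. If $b$ is alone in its block, $K$ is the kernel of its run. Otherwise, apply the induction hypothesis to the network below the run that descends from $v(b)$ to this block. This gives the kernel $L$ from $b$ to the bottom of that run, as a product of known kernels. The run itself then has kernel $L^{-1}K$. ∎

### 5.3 Proof of Theorems 2 and 3: runs of 2-cycles

By Section 5.2, matching networks have the same skeleton, the same parameters on its cycles, and the same kernel on each run. Consider a run of $\mathcal N$ with $j\le c$ 2-cycles. If $j=0$, its length is determined by the probability that two lineages do not coalesce in it.

Let $j\ge1$. By Lemma 6, the Zariski closure of the image of $\Phi_j$ has dimension $4j+1$. For $i<j$, the image of $\Phi_i$ lies in a variety of dimension at most $4i+1$. The preimage of that variety under $\Phi_j$ is therefore a proper algebraic set. Outside these finitely many sets, no run with fewer 2-cycles has the same kernel.

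Taking the union of the exceptional sets over all runs proves the first assertion of Theorem 2. Its two consequences follow, since deleting a hybrid edge leaves a level-1 network with fewer hybridizations.

Over $\mathbb C$, the map $\Phi_j$ is dominant between irreducible varieties of the same dimension. Its fibers are thus finite over a nonempty Zariski open set. The parameters mapped outside that set form a proper algebraic set, which proves Theorem 3. ∎

### 5.4 Proof of Theorem 4: small samples

The data depend on the run only through its kernel on forests with at most $m$ leaves. We therefore regard $\Phi_j$ as a map into $\mathbb R^{f(m)}$. Let the run have $c\ge f(m)$ 2-cycles.

Since $4c+1>f(m)$, the constant rank theorem gives a fiber of positive dimension through every point where $\Phi_c$ has its maximal rank. This proves the first claim.

Let $Z_j\subseteq\mathbb C^{f(m)}$ be the Zariski closure of the image of $\Phi_j$. It is irreducible, and $\dim Z_0=1$. Shrinking the edges of a 2-cycle to zero shows $Z_j\subseteq Z_{j+1}$. Also, $Z_{j+1}$ is the closure of the product set $Z_jZ_1$, so once two consecutive terms agree, all later terms agree. Each strict inclusion raises the dimension, and hence $Z_{c-1}=Z_c=:Z$.

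Choose admissible parameters at which $\Phi_{c-1}$ has rank $\dim Z$ and takes as its value a smooth point $K$ of $Z$. Both conditions hold generically. Near $K$, the real points of $Z$ form a manifold of dimension $\dim Z$. The image of $\Phi_{c-1}$ therefore contains an open neighborhood $O$ of $K$ among the real points of $Z$.

The set $\Phi_c^{-1}(O)$ is open. It is nonempty, because we can append a 2-cycle and an edge with very short lengths to the chosen run. This proves the second claim.

Finally, a forest with $j$ leaves can be encoded as a tree with $j+1$ leaves, one of them marked, by joining its components one at a time to the marked leaf. The number of rooted binary tree shapes with $j$ leaves is $O(2.4833^j)$ [9]. Hence $f(m)=O(2.484^m)$. ∎

### 5.5 Auxiliary lemmas

Lemma 1 recovers the junction and the two kernels of a pair of species. Lemma 2 exchanges the derivative in a connecting edge for a second derivative in $\gamma$. Lemma 3 gives the sum of rank-one terms, and Lemmas 4 and 5 show that exponentially many of the vectors in it are independent. Lemma 6 then gives the rank of $\Phi_c$.

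**Lemma 1.** *Under A1–A2 and for $k\ge4$, the CFs of a pair $a,b$ determine its junction type and the kernels $K_{ab}$ and $K_{ba}$. For a triangle they also determine the hybrid of the pair, the inheritance probability and the three edge lengths.*

*Proof.* Root gene trees at the outgroup and remove it. By marginalizing, we know the probability $P(T)$ of every rooted tree $T$ with at most $k$ leaves from each of $a$ and $b$.

Let $\alpha(T)$ be the probability that lineages starting at the top of the junction form $T$, under the same rooting. It is positive and depends only on the shape of $T$. Write $\alpha_j$ for its value on the $j$-leaf caterpillar, so that $\alpha_2=1$ and $\alpha_3=1/3$.

Let $R(T)$ be the probability of $T$ when the lineages start at $v(a,b)$ and $v(b,a)$. Then

$$
P(T)=\sum_{F_a\sqcup F_b\preceq T}K_{ab}(F_a)\,K_{ba}(F_b)\,R\big(T/(F_a\sqcup F_b)\big), \tag{3}
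$$

where $F_a$ and $F_b$ are forests on the $a$-leaves and the $b$-leaves.

Call $T$ *mixed* if each cherry has one leaf from each species. Let $p_i,q_j>0$ be the values of $K_{ab},K_{ba}$ on trivial forests with $i$ and $j$ leaves. For a mixed tree with $i$ leaves from $a$ and $j$ from $b$, equation (3) reduces to

$$
P(T)=p_iq_jR(T). \tag{4}
$$

*Step 1: the junction.* Encode a caterpillar by the word listing the species of its leaves, starting at the cherry. For words $w,w'$, with $w$ beginning in $ab$, put

$$
\Delta(w,w')=P(w\,ba\,w')-P(w\,ab\,w').
$$

For a split, $R=\alpha$, and so $\Delta=0$.

Suppose the junction is a triangle with hybrid $a$. Call the edge from $v(b,a)$ to $v(a,b)$ the first edge, and let $\gamma$ be its inheritance probability. The other hybrid edge is the second, and the remaining edge is the third. Let $z_1,z_2,z_3$ be the exponentials of minus their lengths.

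Of $i$ lineages from $a$, the probability that exactly a prescribed set of $x$ takes the second edge, with no coalescence on either hybrid edge, is

$$
\omega(i,x)=\gamma^{i-x}(1-\gamma)^x z_1^{\binom{i-x}2}z_2^{\binom x2}.
$$

Let $g(N,l)>0$ be the probability that $N$ lineages in the third edge form a prescribed caterpillar on $l$ of them, with no other coalescence.

For either tree in $\Delta$, the forest at the top of the junction consists of an initial subcaterpillar and single leaves. By exchangeability in the third edge, the contributions cancel unless this subcaterpillar has $|w|+1$ leaves. They also cancel if the transposed $a$-lineage takes the first edge. If it takes the second edge, only the tree $w\,ba\,w'$ contributes.

Suppose the trees have $i$ leaves from $a$ and $j$ from $b$, and $w'$ contains $\nu$ letters $a$. We obtain

$$
\Delta(w,w')=p_iq_j\,\alpha_{|w'|+2}\sum_{x=0}^{\nu}\binom{\nu}{x}\,\omega(i,x+1)\,g(i+j-1-x,\,|w|+1). \tag{5}
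$$

In particular $\Delta(ab,\emptyset)>0$. By symmetry it is negative when $b$ is the hybrid. Its sign therefore determines the junction type and the hybrid.

We next take ratios in (5), so that $p_iq_j$ cancels. As a function of the edge length, $g(4,3)$ is the convolution of $e^{-6t}$, $e^{-3t}$ and $e^{-t}$, and $g(4,4)$ is its integral. With $z=z_3$, this gives

$$
\frac{3\Delta(ab,b)}{\Delta(abb,\emptyset)}=\frac{g(4,3)}{g(4,4)}
=\frac{3z}{1-z}\left(1-\frac{2-z^2-z^3}{5+6z+3z^2+z^3}\right).
$$

Both factors are positive and strictly increasing on $(0,1)$. So $z_3$ is determined, and with it every $g(N,l)$.

Put $\kappa=(1-\gamma)/\gamma$. The ratios $\Delta(ab,a)/\Delta(aba,\emptyset)$ and $\Delta(aba,a)/\Delta(abaa,\emptyset)$ now determine

$$
\frac{\omega(3,2)}{\omega(3,1)}=\frac{\kappa z_2}{z_1},\qquad
\frac{\omega(4,2)}{\omega(4,1)}=\frac{\kappa z_2}{z_1^2}.
$$

The ratio $\Delta(ab,bb)/\Delta(abbb,\emptyset)$ determines $\alpha_4$. Then $\Delta(ab,aa)/\Delta(abaa,\emptyset)$ determines

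$$
\frac{\omega(4,3)}{\omega(4,2)}=\frac{\kappa z_2^2}{z_1}.
$$

These three numbers give $z_1$, $z_2$ and $\gamma$. No tree used has more than four leaves from one species.

*Step 2: $\alpha$, $p_i$ and $q_i$.* With the junction known, $R(T)$ is a known positive multiple of $\alpha(T)$ plus a known linear combination of values of $\alpha$ on smaller trees. We show by induction on $N\le2k$ that $\alpha$ is known on trees with at most $N$ leaves, and that $p_i,q_i$ are known for $i\le\min(N-1,k)$. The case $N=2$ is immediate, and $\alpha$ is known for $N=3$.

For $N\ge4$, every shape has a mixed labeling with $\lceil N/2\rceil$ leaves from $a$ and $\lfloor N/2\rfloor$ from $b$. Since $\lceil N/2\rceil\le\min(N-2,k)$, equation (4) determines $R$ on this tree, and hence $\alpha$ on this shape.

For $3\le N\le k+1$, applying (4) to the caterpillars $ba^{N-1}$ and $ab^{N-1}$ then gives $p_{N-1}$ and $q_{N-1}$. This completes the induction. In particular, $R$ is known.

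*Step 3: the kernels.* Let $F$ be a forest on at most $k$ individuals from $a$, with components $T_1,\dots,T_j$. Take distinct individuals $b_1,\dots,b_j$ from $b$, and join the trees $(T_l,b_l)$ into one tree $T$ in any way. No cherry of $T$ has two $b$-leaves, so (3) becomes

$$
P(T)=q_j\sum_{F'\preceq F}K_{ab}(F')\,R(T/F').
$$

The coefficient of $K_{ab}(F)$ is positive. Induction on $r(F)$ determines $K_{ab}$, and $K_{ba}$ follows in the same way. ∎

For real $\varepsilon$, put $E^\varepsilon(t)=\exp(t(\mu-\varepsilon\Lambda))$. Define $B^\varepsilon$ and $\Phi_c^\varepsilon$ by (1) and (2), with $E^\varepsilon$ in place of $E$. For $\varepsilon>0$, multiplying each entry $K(F)$ by $\varepsilon^{r(F)}$ is an algebra automorphism. It sends $\mu-\varepsilon\Lambda$ to $\varepsilon(\mu-\Lambda)$ and respects (1). Hence

$$
\Phi_c(\gamma,\varepsilon s,\varepsilon t,\varepsilon u)(F)=\varepsilon^{r(F)}\,\Phi_c^\varepsilon(\gamma,s,t,u)(F). \tag{6}
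$$

Thus $\varepsilon=0$ is the limit of short branches.

**Lemma 2.** *For every $\varepsilon$ and every $\gamma\in(0,1)$,*

$$
(\mu-\varepsilon\Lambda)B^\varepsilon=\frac{\partial_sB^\varepsilon}{\gamma}+\frac{\partial_tB^\varepsilon}{1-\gamma}+\varepsilon\,\frac{\gamma(1-\gamma)}2\,\partial_\gamma^2B^\varepsilon .
$$

*Proof.* The value $(\mu B^\varepsilon)(F)$ is the sum of $B^\varepsilon$ over all contractions of one cherry of $F$. Consider a term of (1) with $|F_1|=i$ and $|F_2|=j$. Summing over the cherries of $F_1$ replaces its factor $E^\varepsilon(s)(F_1)$ by

$$
\gamma^{-1}(\mu E^\varepsilon(s))(F_1)=\gamma^{-1}\Big(\partial_s+\varepsilon\tbinom i2\Big)E^\varepsilon(s)(F_1).
$$

The same holds for $F_2$, with $1-\gamma$, $t$ and $j$. Left multiplication by $\Lambda$ multiplies the term by $\binom{i+j}2$. The lemma now follows from the identity

$$
\Big[\tfrac1\gamma\tbinom i2+\tfrac1{1-\gamma}\tbinom j2-\tbinom{i+j}2\Big]\gamma^i(1-\gamma)^j=\tfrac{\gamma(1-\gamma)}2\,\partial_\gamma^2\big[\gamma^i(1-\gamma)^j\big]. \qquad ∎
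$$

From now on fix $n\ge3$ and $k\ge2n+3$. We identify a function on trees with the kernel that extends it by zero to other forests. Let $\delta$ be the indicator of $\bullet$, so that $K\delta$ is the restriction of $K$ to trees. Kernels act by left multiplication on the space $V_n$ of functions on tree shapes with at most $n$ leaves. Put

$$
e(\tau)=E^0(\tau)\delta=\sum_j\frac{\tau^j}{j!}\mu^j\delta,\qquad
Y=\operatorname{span}\{\mu^j\delta:0\le j<n\}\subseteq V_n .
$$

These $n$ spanning vectors are nonzero and have disjoint supports, so $\dim Y=n$. For the $i$th 2-cycle of a run, write

$$
\xi_i=\gamma_is_i,\qquad \eta_i=(1-\gamma_i)t_i,\qquad \lambda_i=\gamma_i(1-\gamma_i),\qquad B_i=B^0(\gamma_i,s_i,t_i),
$$

and define the vectors in $V_n$

$$
\sigma_i=\int_{\eta_i}^{\xi_i}e(\tau)\,d\tau,\qquad d_i=B_1\cdots B_{i-1}\sigma_i .
$$

As $\xi_i$ and $\eta_i$ vary, $\sigma_i$ spans $Y$. Call a kernel *multiplicative* if it equals $1$ on $\bullet$ and its value on a forest is the product of its values on the components.

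**Lemma 3.**

*(a) The kernels $E^0(\tau)$, $B_i$ and their products are multiplicative, and*
$$B_i\delta=\gamma_ie(\xi_i)+(1-\gamma_i)e(\eta_i).$$

*(b) Write $S^+=(S,\bullet)$. For a function $y$ on trees, define $M(y)\in V_n\otimes V_n$ by*

$$
M(y)_{S,T}=y_{(S^+,T)}+y_{(S,T^+)}-y_{S^+}\,y_{T^+}.
$$

*If $y=B_1\cdots B_c\,e(u)$, then*

$$
M(y)=\sum_{i=1}^c\lambda_i\,d_i\otimes d_i . \tag{7}
$$

*Proof.* (a) The value $E^0(\tau)(F)$ is $\tau^{r(F)}/r(F)!$ times the number of orders in which the coalescences of $F$ can occur. Such an order is a shuffle of orders for the components, so $E^0(\tau)$ is multiplicative. The sum (1) then factors over components. Since $|T|=r(T)+1$ for a tree, its value on trees is as stated. Products of multiplicative kernels are multiplicative because $F'\preceq F$ is chosen separately in each component.

(b) Let $L$ be multiplicative and let $y(\tau)=Le(\tau)$. Then $y_\bullet=1$, and

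$$
\frac d{d\tau}\,y_{(S,T)}=(LE^0(\tau)\mu)\big((S,T)\big)=(LE^0(\tau))(S\sqcup T)=y_S\,y_T .
$$

In particular, $y_{S^+}$ has derivative $y_S$. It follows that $M(y(\tau))$ has derivative zero, so it equals $M(L\delta)$ for every $\tau$.

Take $L=B_1\cdots B_{i-1}$. By (a), $LB_i\delta=\gamma_iy(\xi_i)+(1-\gamma_i)y(\eta_i)$. Expanding the quadratic term of $M$ gives

$$
M(LB_i\delta)_{S,T}=M(L\delta)_{S,T}+\lambda_i\,\big(y(\xi_i)-y(\eta_i)\big)_{S^+}\big(y(\xi_i)-y(\eta_i)\big)_{T^+}.
$$

Here $(y(\xi_i)-y(\eta_i))_{S^+}=\int_{\eta_i}^{\xi_i}y(\tau)_S\,d\tau=(d_i)_S$. Since $M(\delta)=0$, and the last edge leaves $M$ unchanged, (7) follows. ∎

By Lemma 3(a), $B_i$ is polynomial in $(\gamma_i,\xi_i,\eta_i)$. Let $\mathcal B$ be the set of its values as these three variables range over $\mathbb R$. It contains the identity, and its members equal $1$ on trivial forests. Let $W$ be the smallest subspace of $V_n$ that contains $Y$ and is stable under $\mathcal B$.

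**Lemma 4.** $\dim W\ge1.46^{\,n}-1$.

*Proof.* For a tree shape $U\ne\bullet$, let $G_U$ be the indicator of the forests that have exactly one nontrivial component, of shape $U$. Let $C_2,C_3,C_4$ be the caterpillars with two, three and four leaves, and let $H=(C_2,C_2)$.

The space $W$ is stable under every coefficient of the polynomial that parametrizes $\mathcal B$. At $\eta=0$, the coefficients of $\gamma\xi$ and $\gamma\xi^2$ are $G_{C_2}$ and $\frac12G_{C_3}$. The two products of $G_{C_2}$ and $G_{C_3}$ are supported on forests with $r(F)=3$, where they take the following values.

| Nontrivial components | $C_4$ | $H$ | $C_3,C_2$ | $C_2,C_2,C_2$ |
|---|---|---|---|---|
| $G_{C_2}G_{C_3}$ | 1 | 2 | 1 | 0 |
| $G_{C_3}G_{C_2}$ | 1 | 0 | 1 | 0 |

Their difference is $2G_H$. So $W$ contains $G_{U_l}\cdots G_{U_1}\delta$ for every word $U_1\cdots U_l$ in the letters $C_2$ and $H$.

The support of this vector consists of the trees obtained from $\bullet$ by replacing a leaf with $U_1$, then a leaf with $U_2$, and so on. Its tallest member arises by always replacing a deepest leaf. After each such step, the deepest leaves are exactly those of the newest copy of $C_2$ or $H$, and they are equivalent by symmetry. The tallest shape is therefore unique.

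This shape determines the word. The number of deepest leaves, two or four, gives the last letter, and we can contract that copy and repeat. In any linear relation among the vectors, a word of greatest height would thus contribute a tree that no other term contains. Hence the vectors whose trees have at most $n$ leaves are linearly independent.

The letters add one and three leaves, respectively. If $\beta_n-1$ counts the words that give at most $n$ leaves, then

$$
\beta_n=\beta_{n-1}+\beta_{n-3},\qquad \beta_0=1,\ \beta_1=2,\ \beta_2=3 .
$$

Since $1.46^3\le1.46^2+1$, induction gives $\beta_n\ge1.46^{\,n}$. ∎

**Lemma 5.** *Suppose $1.46^{\,n}\ge n(n+c)$. For $(\gamma_i,\xi_i,\eta_i)_{i\le c}$ outside a proper algebraic set, the vectors $d_2,\dots,d_c$ are linearly independent modulo $Y$.*

*Proof.* Let $W_0=0$. For $j\ge1$, let $W_j$ be spanned by the images of $Y$ under products of $j-1$ members of $\mathcal B$. These spaces increase with $j$, and $W_j=W_{j+1}$ implies $W_j=W$.

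For $B\in\mathcal B$, the kernel $B-1$ vanishes on trivial forests. A product of $n$ such differences therefore acts as zero on $V_n$. Expanding this product shows that $W_{n+1}=W_n=W$.

Suppose the lemma fails. Let $i\ge2$ be least such that $d_2,\dots,d_i$ are dependent modulo $Y$ for all parameter values. By minimality, there is a nonempty open set of parameters on which

$$
d_i\in Y+\operatorname{span}(d_2,\dots,d_{i-1}).
$$

Fix a point of this set and an integer $1\le j\le i$. Freeze the first $i-j$ parameter triples, and put $A=B_1\cdots B_{i-j}$, which is invertible. Let the next $j$ triples vary in a neighborhood of the point.

The values of a polynomial map on an open set span the same space as all its values. So the resulting vectors $d_i$ span $AW_j$. The vectors $d_l$ with $i-j<l<i$ lie in $AW_{j-1}$, and those with $l\le i-j$ are fixed. Therefore

$$
AW_j\subseteq AW_{j-1}+Y+\operatorname{span}(d_2,\dots,d_{i-j}).
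$$

It follows that $\dim W_j-\dim W_{j-1}\le n+c-2$ for every $j\le i$. The case $j=i$ gives $W_i\subseteq W_{i-1}+Y=W_{i-1}$, so $W=W_{\min(i,n)}$. Summing the increments,

$$
\dim W\le n(n+c-2)<1.46^{\,n}-1 .
$$

This contradicts Lemma 4. ∎

**Lemma 6.** *Let $c\ge1$, $n\ge3$, $1.46^{\,n}\ge n(n+c)$ and $k\ge2n+3$. Then the Jacobian of $\Phi_c$ has rank $4c+1$ at some point satisfying A1.*

*Proof.* Differentiating $\Phi^\varepsilon_c$ in $u_i$ inserts $\mu-\varepsilon\Lambda$ just before the $i$th 2-cycle. By Lemma 2, for $i\le c$,

$$
\partial_{u_i}\Phi_c^\varepsilon=\Big(\frac{\partial_{s_i}}{\gamma_i}+\frac{\partial_{t_i}}{1-\gamma_i}+\frac{\varepsilon\lambda_i}2\,\partial_{\gamma_i}^2\Big)\Phi_c^\varepsilon .
$$

For $\varepsilon>0$, the column space of the Jacobian of $\Phi^\varepsilon_c$ is therefore spanned by the $4c+1$ vectors

$$
\partial_{\gamma_i}\Phi_c^\varepsilon,\quad \partial_{s_i}\Phi_c^\varepsilon,\quad \partial_{t_i}\Phi_c^\varepsilon,\quad \partial^2_{\gamma_i}\Phi_c^\varepsilon\quad(i\le c),\qquad \partial_{u_{c+1}}\Phi_c^\varepsilon . \tag{8}
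$$

It suffices to prove that these are independent at $\varepsilon=0$ and $u=0$, for some $\gamma_i\in(0,1)$ and $s_i,t_i>0$. Independence then persists for small positive $\varepsilon$ and $u$, and (6) transfers it to $\Phi_c$.

Choose a point with $\gamma_i\ne\frac12$ and $\xi_i\ne\eta_i$ for all $i$, at which the conclusion of Lemma 5 holds for every tail $B_i,\dots,B_c$. Put $y=\Phi_c^0\delta$.

*Step 1: first derivatives.* Let $D$ be a directional derivative in the variables $(\gamma_i,s_i,t_i)_{i\le c}$ and $u_{c+1}$. Suppose $Dy_T=0$ for all trees with at most $2n+1$ leaves. We claim that $D=0$.

The entries of $M(y)$ involve only such trees, so $DM(y)=0$. Suppose $D$ moves some 2-cycle, and let $i$ be the first one. Put $A=B_1\cdots B_{i-1}$, so that $d_i=A\sigma_i$. Both $A$ and the terms of (7) before the $i$th have derivative zero.

By Lemma 5 for the tail starting at $i$, there is a linear projection $\Pi:V_n\to Y$ that annihilates $A^{-1}d_j$ at the chosen point for every $j>i$. Differentiate (7), and then apply $\Pi A^{-1}$ to both tensor factors. Every term with $j>i$ vanishes, since it retains an undifferentiated factor $d_j$. We are left with

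$$
(D\lambda_i)\,\sigma_i\otimes\sigma_i+\lambda_i\,(D\sigma_i\otimes\sigma_i+\sigma_i\otimes D\sigma_i)=0. \tag{9}
$$

Since $\sigma_i\ne0$, the vector $D\sigma_i=(D\xi_i)e(\xi_i)-(D\eta_i)e(\eta_i)$ is a multiple of $\sigma_i$.

However, $e(\xi_i)$, $e(\eta_i)$ and $\sigma_i$ are linearly independent in $Y$. The first two are independent because $\xi_i\ne\eta_i$. Since $n\ge3$, some linear functional on $Y$ sends $e(\tau)$ to $(\tau-\xi_i)(\tau-\eta_i)$. It vanishes on the first two vectors and not on $\sigma_i$.

Hence $D\xi_i=D\eta_i=0$. Equation (9) gives $D\lambda_i=0$, and so $D\gamma_i=0$ because $\gamma_i\ne\frac12$. Then $Ds_i=Dt_i=0$ as well, contradicting the choice of $i$.

So $D$ moves only $u_{c+1}$. The coordinate of the two-leaf tree is

$$
y_{C_2}=\sum_{i\le c}\big(\gamma_i^2s_i+(1-\gamma_i)^2t_i\big)+\sum_{i\le c+1}u_i, \tag{10}
$$

and $Dy_{C_2}=0$ forces $D=0$.

*Step 2: second derivatives.* A linear relation among the vectors (8) has the form $\mathcal L\Phi_c^0=0$, where

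$$
\mathcal L=D+\sum_i\theta_i\,\partial_{\gamma_i}^2
$$

and $D$ is a directional derivative in the variables of Step 1. Let $T$ have at most $2n+1$ leaves. The forest $T\sqcup C_2$ has at most $k$ leaves, and its coordinate is $y_Ty_{C_2}$ by Lemma 3(a). Using $\mathcal Ly_T=\mathcal Ly_{C_2}=0$, the product rule and (10), we get

$$
0=\mathcal L(y_Ty_{C_2})=2\sum_i\theta_i\,(\partial_{\gamma_i}y_{C_2})(\partial_{\gamma_i}y_T)=4\sum_i\theta_i(\xi_i-\eta_i)\,\partial_{\gamma_i}y_T .
$$

This is a relation among first derivatives, valid for every such $T$. Step 1 gives $\theta_i(\xi_i-\eta_i)=0$, so every $\theta_i$ is zero. Applying Step 1 once more gives $D=0$. ∎

## Supplementary Material

### A Network terminology

A rooted binary network is a finite directed acyclic graph, with parallel edges allowed, whose leaves are labeled by species. The root has two outgoing edges. Every other internal node is either a tree node, with one incoming and two outgoing edges, or a hybrid node, with two incoming edges and one outgoing edge.

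The network is *level-1* if its undirected cycles are pairwise disjoint. A $j$-cycle is a cycle with $j$ nodes. Each cycle has one top node and one hybrid node, joined by two directed paths called its *sides*.

We take the root of $\mathcal N$ to be the lowest node through which the ancestry of all of $X$ must pass. Anything above it belongs to the surroundings. The same convention applies after a hybrid edge is deleted, and nodes with one parent and one child are then suppressed.

### B The coalescent model

Each sampled individual contributes one gene lineage, which is traced toward the root. Within an edge, each pair of lineages coalesces at rate $1$, for a time equal to the length of the edge. At a hybrid node, each lineage independently chooses one of the two incoming edges, with probabilities $\gamma$ and $1-\gamma$ [13]. Lineages that reach the root of the surroundings coalesce in an edge of infinite length. No molecular clock is assumed.

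Deleting individuals from a gene tree yields the gene tree distribution of the smaller sample. Hence $CF_k$ determines the CFs of all its subsamples.
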